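\documentclass[a4paper,onecolumn,notitlepage,aps,prl]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\eq}[1]{\begin{equation}#1\end{equation}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\title{Extremal counting statistics of fermions in convex traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How far can the counting statistics of $N$ non-interacting fermions in a
one-dimensional ground state be changed by reshaping the trap? Consider a
half-line holding $n$ particles on average, and let $\NN=n(N-n)/N$. We prove
that in every convex trap its number variance and entanglement entropy differ
from $\frac{1}{2\pi^2}\ln(1+\NN)$ and $\frac16\ln(1+\NN)$ by at most an
absolute constant. For $\NN\to\infty$ we obtain the entropy and each cumulant of
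order at least two, with errors that vanish uniformly over all convex traps.
In this limit the box has the least entropy among even convex traps with given
$N$ and $n$. No convex trap exceeds it by more than $\frac16\ln3$, and a wedge
cut at its tip attains this bound. If the trap is only even and monotone, the
entropy of one half can take any value between $2\ln2$ and $N\ln2$.
\end{abstract}

\maketitle

Cold fermionic atoms can be held in potentials of many shapes, from harmonic
wells to flat boxes \cite{Mukherjee17}. A basic probe of their ground state is
the full counting statistics (FCS), the law of the number of particles found in
a subsystem. Without interactions it also determines the entanglement entropy
\cite{KL09}.

Eisler \cite{Eisler13} considered even potentials that increase away from the
center, and identified the bulk and edge limits of the FCS with those of Gaussian
unitary random matrices. These limits have since been proved for smooth
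potentials \cite{DL21}. For subsystems with many particles, the entropy was
predicted by conformal field theory in the time-of-flight coordinate
\cite{DSVC17}. Smith, Le Doussal, Majumdar and Schehr derived the variance from
WKB wavefunctions and conjectured the higher cumulants \cite{SLMS21}. The leading
logarithms are now theorems \cite{DL24,MZ26}, and for solvable traps such as the
box the constant terms come from Fisher-Hartwig asymptotics
\cite{CMV11,DIK11,CG21}.

These results fix the potential before taking the limit. They do not say how far
the FCS of a given number of particles can be moved by changing the trap, or
which traps are extremal. This requires estimates that are uniform in the
potential, and uniformity is not automatic. Already in Ref.~\cite{Eisler13} the
edge collapse for $x^p$ deteriorates as $p$ grows, and a convex trap with a wall
can have an edge that is neither soft nor hard \cite{LLMS18}.

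Here we solve the extremal problem asymptotically for half-lines in convex traps.
The traps may have kinks and walls and may depend on $N$. The main step shows
that, seen from a cut with many particles on both sides, every convex trap is
nearly equivalent to a box with a different particle number. Convexity then
confines this number to a narrow range. In the monotone class of
Ref.~\cite{Eisler13}, by contrast, the entropy at given $N$ ranges from a bounded
value to a volume law.

We set $\hbar=2m=1$, so that $H=-\dd^2/\dd x^2+V$, with levels $E_0<E_1<\dots$
and real normalized eigenfunctions $\varphi_j$. A \emph{convex trap} is a convex
$V$ on an open interval, with Dirichlet walls at finite ends and $V\to\infty$ at
infinite ones. Let $P$ project on the lowest $N$ levels and $Q$ on the subsystem
$A=(s,\infty)$. The FCS is generated by
\eq{
\chi(\lambda)=\langle \ee^{\lambda N_A}\rangle
=\det\left[1+(\ee^\lambda-1)K_A\right],\qquad K_A=QPQ .
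}
Each cumulant $\kappa_m$ with $m\ge2$ is the trace of a polynomial in $K_A$ that
vanishes at $0$ and $1$. Let $\nu_j$ be the eigenvalues of $K_A$ and
$\sigma_j=\sqrt{\nu_j(1-\nu_j)}$. The entropy
$S=-\sum_j[\nu_j\ln\nu_j+(1-\nu_j)\ln(1-\nu_j)]$ has the representation
\cite{KL09}
\eq{
S=\int_0^\infty\frac{\dd\lambda}{4\sinh^2(\lambda/2)}\sum_j g_\lambda(\sigma_j),
\qquad
g_\lambda(\sigma)=\ln\left[1+4\sigma^2\sinh^2(\lambda/2)\right],
\label{eq:KL}}
and $\sum_jg_\lambda(\sigma_j)=\ln[\chi(\lambda)\chi(-\lambda)]$. On $[0,1/2]$ one
has $|g_\lambda'|\le\min[4\sinh^2(\lambda/2),2\sinh(\lambda/2)]$, which is
integrable against the weight in (\ref{eq:KL}). In particular, $S$ is the sum of
a Lipschitz function of the $\sigma_j$.

Choose any $\mu\in[E_{N-1},E_N]$ and put $k(x)=\sqrt{\mu-V(x)}$ on the allowed
interval $(x_-,x_+)$, where $V<\mu$. Define
\eq{
t_+=\int_s^{x_+}\frac{\dd x}{k},\qquad t_-=\int_{x_-}^s\frac{\dd x}{k},\qquad
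T=t_++t_-,\qquad \Lambda=\frac4\pi\,k(s)^2\,T\sin\frac{\pi t_+}{T}.
\label{eq:Lambda}}
Let $n=\langle N_A\rangle$ and $\NN=n(N-n)/N$. We shall see that $s$ lies in the
allowed interval once $\NN$ exceeds an absolute constant. Throughout, $C$ and $c$
are positive absolute constants. In the following four statements, $o(1)$ is
bounded by a function of $\NN$ that tends to zero as $\NN\to\infty$. This function
may depend on the order of the cumulant, but \emph{not on $V$, $N$, $s$ or $\mu$}.

(i) For every convex trap, every $N\ge1$ and every $s$,
\eq{
\left|\kappa_2-\frac{\ln(1+\NN)}{2\pi^2}\right|\le C,\qquad
\left|S-\frac{\ln(1+\NN)}{6}\right|\le C .
\label{eq:finite}}

(ii) For convex traps, with $\gamma$ the Euler constant and $j\ge2$,
\eq{
\begin{gathered}
\kappa_2=\frac{\ln\Lambda+1+\gamma}{2\pi^2}+o(1),\qquad
S=\frac{\ln\Lambda}{6}+c_S+o(1),\\
\kappa_{2j-1}=o(1),\qquad
\kappa_{2j}=(-1)^{j+1}\frac{(2j)!\,\zeta(2j-1)}{j\,(2\pi)^{2j}}+o(1).
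\end{gathered}
\label{eq:main}}
Here $c_S=\int_0^\infty\ln|G(1+i\lambda/2\pi)|\sinh^{-2}(\lambda/2)\,\dd\lambda
\approx0.2475$, with $G$ the Barnes function, is half the constant of
Ref.~\cite{JK04}. For a fixed smooth potential these are the predictions of
Refs.~\cite{DSVC17,SLMS21}.

(iii) Let $\Lambda_{\rm box}=4N\sin(\pi n/N)$, the asymptotic value of $\Lambda$
for a box with the same $N$ and $n$. Up to factors $1+o(1)$, convex traps satisfy
\eq{
4\pi\NN\le\Lambda\le3\Lambda_{\rm box}\le48\,\NN,
\qquad\text{and}\qquad \Lambda\ge\Lambda_{\rm box}\quad\text{if $V$ is even}.
\label{eq:extremal}}
None of the constants can be improved. Thus the entropy of an even convex trap
exceeds that of the box by between $0$ and $\frac16\ln3$, and its variance by
between $0$ and $\frac1{2\pi^2}\ln3$, up to $o(1)$.

(iv) Fix $N\ge3$ and $s=0$. As $V$ runs over the even potentials that increase to
infinity on $x\ge0$, the entropy takes every value in $(2\ln2,N\ln2)$. The law of
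$N_A$ can be arbitrarily close to that of $N$ fair coin tosses.

We start the proof with the \emph{geometry} of a convex trap. Put
$d(x)=k(x)\min(x-x_-,x_+-x)$ in the allowed interval and $d(x)=0$ outside it. The
large parameter will be $d=d(s)$, which we relate to $\NN$ at the end. Until then
$d$ exceeds a large absolute constant. Shift and rescale so that $\mu=0$ and
$k(s)=1$. Passing to the complement of $A$ leaves the nonzero $\sigma_j$ unchanged
and multiplies $\kappa_m$ by $(-1)^m$ for $m\ge2$. We may therefore assume that
the right side is the shorter one, $x_+-s=d$. Since $k^2$ is concave and
nonnegative,
\eq{
1-\frac{|x-s|}{|x_\pm-s|}\le k(x)^2\le1+\frac{|x-s|}{d},\qquad
\frac{|k'(x)|}{k(x)^2}\le\frac1{2d(x)},
\label{eq:concave}}
where $\pm$ is the side of $s$ on which $x$ lies. Hence $t_\pm\ge d/\sqrt2$ and
$t_+\le2d$. Both $k'/k$ and $k'/k^2$ are nonincreasing, because $|(k^2)'|$ grows
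and $k$ falls as one moves away from the maximum of $k$.

Let $\psi_\pm(x,z)$ solve $-\psi''+V\psi=z\psi$ with the boundary condition at
the right ($+$) or left ($-$) end of the trap. We shall often use the identity
\eq{
(z_2-z_1)\int_y^\infty\psi_+(x,z_1)\psi_+(x,z_2)\,\dd x
=\psi_+(y,z_1)\psi_+'(y,z_2)-\psi_+'(y,z_1)\psi_+(y,z_2).
\label{eq:wronski}}

No Airy approximation holds uniformly at the edge. We replace it by a bound on the
\emph{dwell time}. Let $E$ be real, let $\psi=\psi_+(\cdot,E)$ be real, and let
$q^2=E-V(y)>0$. Suppose that $E-V\le4q^2$ to the right of $y$, and that the region
$V<E$ ends within a distance $l$ to the right of $y$. Then
\eq{
\int_y^\infty\psi^2\,\dd x\le16\,l\left[\psi(y)^2+\psi'(y)^2/q^2\right].
\label{eq:dwell}}
To see this, take the Sonin function $\mathcal E=\psi'^2+(E-V)\psi^2$, for which
$\mathcal E'=-V'\psi^2$. It is nonnegative, since $|\psi'|\ge\sqrt{V-E}\,|\psi|$
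in the forbidden region by Sturm comparison. While $V$ falls, $\mathcal E/(E-V)$
is nonincreasing, and afterwards $\mathcal E$ is. So $\mathcal E\le4\mathcal E(y)$.
The region $E-V\ge q^2/2$ therefore contributes at most $8l\mathcal E(y)/q^2$ to
the integral. Beyond it convexity gives $V'\ge q^2/2l$, and integrating
$\mathcal E'$ gives the same bound for the rest.

Next we determine the \emph{reflection amplitudes}
\eq{
r_\pm(x,z)=\frac{k\psi_\pm\pm i\psi_\pm'}{k\psi_\pm\mp i\psi_\pm'},\qquad
z\in\Omega=\{\im z\ge0,\ |\mathrm{Re}\,z|\le\im z+6\pi/T\}.
}
By (\ref{eq:wronski}), $|r_\pm|\le1$, with equality for real $z$. Write
$r_\pm(z)=r_\pm(s,z)$. We claim that in $\Omega$
\begin{align}
r_\pm(z)&=r_\pm(0)\,\ee^{izt_\pm}+\mathcal O(d^{-1/8}),&&|z|\le d^{-1/4},
\label{eq:low}\\
\pm\psi_\pm'(s,z)/\psi_\pm(s,z)&=i\sqrt{1+z}\,\left[1+\mathcal O(d^{-1/2})\right],
&&|z|\ge d^{-1/4}.
\label{eq:high}
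\end{align}
We give the argument for the right side, using only that its length $D$ is at
least $d$, so that it covers the left side too. The threshold $d^{-1/4}$ may be
changed by a constant factor.

The Schr\"odinger equation becomes the Riccati equation
\eq{
\left(r_+\ee^{i\Theta}\right)'=k\,(p_--p_+r_+^2)\,\ee^{i\Theta},\qquad
p_\pm=\frac{k'\pm iz}{2k^2},\qquad \Theta(x)=\int_s^x\left(2k+\frac zk\right).
\label{eq:riccati}}
Let $w=|p_+|+|p_-|$. Up to $\mathcal O(kw|\ee^{i\Theta}|)$, the derivatives of
$\ee^{i\Theta}$ and $r_+^2\ee^{i\Theta}$ are $2ik\ee^{i\Theta}$ and
$-2ikr_+^2\ee^{i\Theta}$. We integrate (\ref{eq:riccati}) over $[s,y]$ and then by
parts. The result is at most a constant times the sum of $\sup w$, the total
variations of $p_\pm$, and $\int kw^2|\ee^{i\Theta}|$.

Take $y=x_+-\delta D$ with $0<\delta\le1/2$, and let $k_m\ge1$ be the supremum of
$k$ on this side. Concavity gives $k(y)^2\ge\delta k_m^2$. On $[s,y]$ we then have
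$k^2\ge\delta$, and the monotone function $k'/k^2$ is bounded by $\delta^{-3/2}/d$.
Next, $k'^2/k^3=|(k^2)'||k'|/2k^4$. On a stretch where $k$ is monotone, its
integral is thus at most $|k'|/3k^2$, evaluated at the end with the smaller $k$.
Finally, $\int|z|^2k^{-3}|\ee^{i\Theta}|\le|z|^2\delta^{-1}\min(T,1/\im z)\le
C|z|/\delta$ in $\Omega$. Altogether
\eq{
\left|r_+(z)-r_+(y,z)\,\ee^{i\Theta(y)}\right|\le
C\left(\delta^{-3/2}/d+|z|/\delta\right).
\label{eq:transport}}
For $d^{-3/4}\le|z|\le d^{-1/4}$ choose $\delta=1/2$. Then $\im z\ge|z|/3$ and
$\int_s^y\dd x/k\ge d/3$. Both $\ee^{i\Theta(y)}$ and $\ee^{izt_+}$ are
$\mathcal O(\exp(-cd^{1/4}))$, and (\ref{eq:low}) follows.

For $|z|\le d^{-3/4}$ choose $\delta=d^{-1/2}$, so that the error in
(\ref{eq:transport}) is $\mathcal O(d^{-1/4})$. Since $t_+\ge D/k_m$,
\eq{
\int_y^{x_+}\frac{\dd x}{k}\le\frac{2\delta D}{k(y)}\le2\sqrt\delta\,t_+ .
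\label{eq:rest}}
Normalize $\psi_+$ by $k\psi_+-i\psi_+'=2\sqrt k$ at $y$. The right side of
(\ref{eq:wronski}) is then $2i[r_+(y,z_1)-r_+(y,z_2)]$, and
$\int_y^\infty|\psi_+(x,z)|^2\dd x=(1-|r_+(y,z)|^2)/\im z$ for $\im z>0$. For
real $|E|\le6\pi/T$ we have $|E|\le k(y)^2/2$. By convexity, (\ref{eq:dwell})
applies with $l=2\delta D$ and gives
$\int_y^\infty|\psi_+(x,E)|^2\dd x\le C\sqrt\delta\,t_+$. Hence
$|\partial_Er_+(y,E)|\le C\sqrt\delta\,t_+$. Every $z\in\Omega$ lies within
$\sqrt2\,\im z$ of such an $E$, so the Cauchy-Schwarz inequality in
(\ref{eq:wronski}) yields
\eq{
|r_+(y,z)-r_+(y,0)|\le C\sqrt\delta+C\left(\sqrt\delta\,t_+\im z\right)^{1/2}.
}
In (\ref{eq:transport}) this is multiplied by
$|\ee^{i\Theta(y)}|\le\ee^{-t_+\im z/2}$, which leaves $\mathcal O(\delta^{1/4})$.
By (\ref{eq:rest}), replacing $z\int_s^y\dd x/k$ by $zt_+$ costs
$\mathcal O(\sqrt\delta)$. Comparison with $z=0$ completes the proof of
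(\ref{eq:low}).

For (\ref{eq:high}), normalize $\psi_+(s)=1$ and put $m_+=\psi_+'(s)$ and
$\xi=\sqrt{1+z}$. In this range $|\xi|\ge c$ and
$\im\xi\ge c\min(|z|,|z|^{1/2})$. Let $f$ be $\ee^{i\xi(x-s)}$, smoothly cut off
between $x-s=d/4$ and $d/2$. Then $i\xi-m_+=\int_s^\infty\psi_+[-f''+(V-z)f]$. By
(\ref{eq:concave}) the bracket has norm at most $Cd^{-5/8}$, while
$\|\psi_+\|^2=\im m_+/\im z\le C|m_+|d^{1/4}$. So
$|m_+-i\xi|\le C|m_+|^{1/2}d^{-1/2}$, which gives (\ref{eq:high}).

We can now construct the \emph{equivalent box}. A real energy is a level exactly
when $r_+r_-=1$. By (\ref{eq:wronski}) the phase of $r_+r_-$ is strictly
increasing, so it gains $2\pi$ between $E_{N-1}\le0$ and $E_N\ge0$. By
(\ref{eq:low}) there is therefore a point $z_0\in(E_{N-1},E_N)$ with
\eq{
r_+(0)\,r_-(0)\,\ee^{iz_0T}=-1,\qquad |z_0|\le2\pi/T .
}
Take a box with $V=-1$ and walls at distances $l_\pm$ from $s$, and mark its
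quantities by a tilde. Its amplitudes are $\tilde r_\pm(0)=-\ee^{2il_\pm}$, so we
can choose $|l_\pm-t_\pm|\le\pi/2$ such that $\tilde r_\pm(0)=r_\pm(0)$. Fill its
$\tilde N$ levels below $z_0$ and let $\theta=\pi l_+/(l_++l_-)$. Then
\eq{
\tilde N=T/\pi+\mathcal O(1),\qquad
4\tilde N\sin\theta=\Lambda\left[1+\mathcal O(1/d)\right],\qquad cd\le\Lambda\le Cd .
\label{eq:match}}

The two systems are compared through the Weyl matrix at the cut,
\eq{
M(z)=\frac{u_+u_-^{\mathsf T}}{u_+^{\mathsf T}Ju_-},\qquad
u_\pm=\begin{pmatrix}\psi_\pm(s,z)\\ \psi_\pm'(s,z)\end{pmatrix},\qquad
v_j=\begin{pmatrix}\varphi_j(s)\\ \varphi_j'(s)\end{pmatrix},\qquad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
}
We use the standard eigenfunction expansions of the Green function \cite{Teschl},
\eq{
M(z)-M(i)=\sum_j\left(\frac{v_jv_j^{\mathsf T}}{E_j-z}
-\frac{v_jv_j^{\mathsf T}}{E_j-i}\right),\qquad
\frac{\psi_+(x,z)\,u_-}{u_+^{\mathsf T}Ju_-}=\sum_j\frac{\varphi_j(x)\,v_j}{E_j-z}
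\quad\text{in }L^2(s,\infty).
\label{eq:green}}
For small $z$ we take $u_\pm=(1+r_\pm,\pm i(1-r_\pm))^{\mathsf T}$. The denominator
is then $-2i(1-r_+r_-)=-2i(1+\ee^{i(z-z_0)T})+\mathcal O(d^{-1/8})$, which stays
away from zero for $\pi/4\le\arg(z-z_0)\le3\pi/4$. For larger $z$ we use
(\ref{eq:high}). The box obeys the same estimates. On this sector and its complex
conjugate we obtain
\eq{
|M(z)|+|\tilde M(z)|+d^{1/8}\,|M(z)-\tilde M(z)|\le C\,(1+|z-z_0|)^{1/2}.
\label{eq:M}}

To pass from $M$ to the \emph{entanglement spectrum}, we factorize
$\Gamma=PQ(1-P)$, whose singular values are the $\sigma_j$. The device is the one
used for differences of spectral projections in Ref.~\cite{Pushnitski08}. Put
\eq{
\alpha_\tau(x)=\sum_{j<N}\ee^{-\tau|E_j-z_0|}\varphi_j(x)\,v_j,\qquad
\beta_\tau(x)=\sum_{j\ge N}\ee^{-\tau|E_j-z_0|}\varphi_j(x)\,v_j .
}
By (\ref{eq:wronski}), $\langle\varphi_i,Q\varphi_j\rangle=v_i^{\mathsf T}Jv_j/(E_j-E_i)$
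for $i\ne j$, and hence
\eq{
\Gamma(x,y)=\int_0^\infty\alpha_\tau(x)^{\mathsf T}J\beta_\tau(y)\,\dd\tau .
\label{eq:Gamma}}
Let $\mathcal C_\phi$ consist of the two rays from $z_0$ at angles $\pm\phi$. We
orient it clockwise around the filled levels if $\phi>\pi/2$, and around the empty
ones if $\phi<\pi/2$. Equations (\ref{eq:wronski}) and (\ref{eq:green}) give
\eq{
\begin{aligned}
\int\alpha_\tau\alpha_{\tau'}^{\mathsf T}\,\dd x&=
\int_{\mathcal C_{3\pi/4}}\frac{\dd z}{2\pi i}\,\ee^{(\tau+\tau')(z-z_0)}M(z),\\
\int\beta_\tau\beta_{\tau'}^{\mathsf T}\,\dd x&=
\int_{\mathcal C_{\pi/4}}\frac{\dd z}{2\pi i}\,\ee^{-(\tau+\tau')(z-z_0)}M(z),\\
\int_A\alpha_\tau\alpha_{\tau'}^{\mathsf T}\,\dd x&=
\int_{\mathcal C_{3\pi/4}}\frac{\dd z}{2\pi i}\int_{\mathcal C_{2\pi/3}}\frac{\dd z'}{2\pi i}\,
\ee^{\tau(z-z_0)+\tau'(z'-z_0)}\,\frac{M(z)^{\mathsf T}JM(z')}{z'-z}.
\end{aligned}
\label{eq:gram}}
In particular $\|\alpha_\tau\|^2+\|\beta_\tau\|^2\le C(\tau^{-1}+\tau^{-3/2})$, by
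(\ref{eq:M}).

For small $\tau$ we need a better bound on $\alpha_\tau$. The density
$\rho=\sum_{j<N}\varphi_j^2$ satisfies
\eq{
\rho(x)\le8q/\pi\qquad\text{if $\mu-V\le q^2$ within a distance $\pi/2q$ of $x$}.
\label{eq:density}}
Indeed, let $f_\pm(y)=\cos q(y-x)$ on the two quarter periods adjacent to $x$, so
that $\|f_\pm\|^2=\pi/4q$. On one of them $\varphi_j(y)/\varphi_j(x)\ge f_\pm(y)$,
by Sturm comparison. Thus $\varphi_j(x)^2\|f_\pm\|^4\le\langle f_+,\varphi_j\rangle^2
+\langle f_-,\varphi_j\rangle^2$, and Bessel's inequality gives (\ref{eq:density}).
Since $-V\le2$ on $[s-d,\infty)$, we get $\rho\le4$ on $[s-1,\infty)$.

If $E_j\le-3$, then $|\varphi_j|$ is convex on that half-line and decays at a rate
of at least $\sqrt{|E_j|-2}$. Hence
$|v_j|\le3|\varphi_j(s-1)|\exp(-\frac12\sqrt{|E_j|-2})$. For the other filled
levels, $\sum|v_j|^2\le C\|\alpha_1\|^2\le C$. Moreover $V\ge1$ beyond $s+2d$, so
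$\rho$ decays there at a rate of at least $2$. We conclude that
\eq{
\sum_{j<N}(1+|E_j|)\,|v_j|^2\le C,\qquad \int_s^\infty\rho\,\dd x\le9d .
\label{eq:apriori}}

Let $\Gamma_I$ be the part of (\ref{eq:Gamma}) with $\tau\in I=[d^{-\eta},d^{1+\eta}]$,
where $\eta=1/40$. For smaller $\tau$ we have $\|\alpha_\tau\|\le C$ and
$\|\beta_\tau\|\le C\tau^{-3/4}$, so these contribute $\mathcal O(d^{-\eta/4})$ in
trace norm. For larger $\tau$, normalize $u_+(z_0)$ to a real unit vector and
rotate it onto the first axis, which preserves $J$. By (\ref{eq:wronski}), the
second component of $v_j$ is $(E_j-z_0)\langle\varphi_j,Q\psi_+(\cdot,z_0)\rangle$.
By (\ref{eq:dwell}), $\|Q\psi_+(\cdot,z_0)\|^2\le Cd$. The second components of
$\alpha_\tau$ and $\beta_\tau$ therefore have norm at most $C\sqrt d/\tau$. Each
term of (\ref{eq:Gamma}) contains one of them, so the integrand has trace norm at
most $C\sqrt d\,\tau^{-3/2}$. For the trap and the box alike,
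\eq{
\|\Gamma-\Gamma_I\|_1\le Cd^{-\eta/4}.
\label{eq:trunc}}

Let $\mathsf a,\mathsf b,\mathsf q$ be the positive operators on
$L^2(I;\mathbb C^2)$ with the three kernels (\ref{eq:gram}). They are integrals of
operators of rank at most two. With $R=|z-z_0|$, the exponential in $\tau$ has norm
at most $\min(d^{1+\eta},1/R)^{1/2}\exp(-Rd^{-\eta}/2)$ in $L^2(I)$. In the double
integral, $|z-z'|\ge c\sqrt{RR'}$. By (\ref{eq:M}), each of the three operators thus
has trace norm at most $Cd^\eta$, and differs from its box counterpart by at most
$Cd^{\eta-1/8}$ in that norm. Define
\eq{
Y=\mathsf a^{1/2}J\,\mathsf b^{1/2},\qquad
Z=\mathsf b^{1/2}J^{\mathsf T}\mathsf q\,J\,\mathsf b^{1/2}.
}
By polar decomposition, $Y$ has the singular values of $\Gamma_I$, and
$\Tr Q(\Gamma_I\Gamma_I^*)^m=\Tr Z(Y^*Y)^{m-1}$. Here $\|Y\|\le1$ and
$\|Z\|_1\le\|Y\|_1\le Cd^\eta$. The Powers-St{\o}rmer inequality \cite{PS70},
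$\|\mathsf a^{1/2}-\tilde{\mathsf a}^{1/2}\|_2^2\le\|\mathsf a-\tilde{\mathsf a}\|_1$,
gives $\|Y-\tilde Y\|_1\le Cd^{\eta-1/16}$ and $\|Z-\tilde Z\|_1\le Cd^{2\eta-1/16}$.
The trace norm of a difference bounds the $\ell^1$ distance between the ordered
singular values (Mirsky's inequality \cite{Bhatia}). Together with
(\ref{eq:trunc}), this proves the comparison
\eq{
\sum_j|\sigma_j-\tilde\sigma_j|\le Cd^{-c},\qquad
|\kappa_m-\tilde\kappa_m|\le C_md^{-c}\quad(m\ge2).
\label{eq:compare}}
For the cumulants we used that a polynomial vanishing at $0$ and $1$ is a
combination of $[\nu(1-\nu)]^m$ and $\nu[\nu(1-\nu)]^m$ with $m\ge1$. Their traces
are $\Tr(\Gamma\Gamma^*)^m$ and $\Tr Q(\Gamma\Gamma^*)^m$.

It remains to treat the \emph{box}, uniformly in the position of the cut. Scale it
to $(0,\pi)$. By reflection and complementation, the subsystem is $(0,\theta)$ with
$\theta\le\pi/2$. The kernel is
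\eq{
\tilde K(x,y)=\frac{\sin\omega(x-y)}{2\pi\sin\frac{x-y}2}
-\frac{\sin\omega(x+y)}{2\pi\sin\frac{x+y}2},\qquad\omega=\tilde N+\tfrac12 .
\label{eq:boxkernel}}
In the variable $\cos x$ this is a Jacobi unitary ensemble. For such ensembles,
with fixed exponents, the Fisher-Hartwig theorem with one jump \cite{CG21} (see
also \cite{DIK11}) states that
\eq{
\ln\tilde\chi(\lambda)-\lambda\,\bar n-\frac{\lambda^2}{4\pi^2}\ln(4\tilde N\sin\theta)
\longrightarrow
\ln\left[G\Big(1+\frac{i\lambda}{2\pi}\Big)G\Big(1-\frac{i\lambda}{2\pi}\Big)\right]
\label{eq:FH}}
as $\tilde N\to\infty$. The number $\bar n$ does not depend on $\lambda$, and the
convergence is locally uniform in $\theta\in(0,\pi)$ and $|\im\lambda|<\pi/2$. Taylor
expansion gives the cumulants in (\ref{eq:main}), with $4\tilde N\sin\theta$ in
place of $\Lambda$. The part even in $\lambda$ gives $\sum_jg_\lambda(\tilde\sigma_j)$.

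These conclusions persist if $\theta\to0$ while $\omega\theta\to\infty$. Replacing
the sines in the denominators of (\ref{eq:boxkernel}) by their arguments changes
the operator on $(0,\theta)$ by $\mathcal O(\theta^2)$ in trace norm, as one sees
by expanding in $x\pm y$. The spectrum of the new operator depends only on
$\omega\theta$. For small $\epsilon$, compare with a second box that has the same
$\omega\theta$ and its cut in $[\epsilon,2\epsilon]$. The spectra differ by
$\mathcal O(\epsilon^2)$ in $\ell^1$, and (\ref{eq:FH}) applies to the second box.
Now let $\epsilon\to0$.

To integrate over $\lambda$ in (\ref{eq:KL}) we need a dominating function. We show
that for Lipschitz $g$ with $g(0)=0$ there is a number $c_g$ such that
\eq{
\Big|\sum_jg(\tilde\sigma_j)-c_g\ln(4\tilde N\sin\theta)\Big|\le C\|g'\|_\infty
\qquad\text{for }\omega\theta\ge2\pi .
\label{eq:lip}}
The reduction is in the spirit of Ref.~\cite{LW80}. The $\tilde\sigma_j$ are the
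singular values of $\tilde K$ on $(0,\theta)\times(\theta,\pi)$, and changes of
bounded trace norm are harmless. Write $1/(x+y)=\int_0^\infty\ee^{-\tau x}\ee^{-\tau y}\dd\tau$.
This shows that the kernel $1/(x+y)$ on $(0,b)\times(b,\infty)$ has trace norm at
most $\sqrt{\pi/2}$ for every $b$. The oscillating numerators split into products
of bounded functions of $x$ and $y$. We may therefore linearize the denominators
in (\ref{eq:boxkernel}), drop the second term and drop $y>2\theta$.

Measuring distances from the cut in units of $1/\omega$, and trimming both ends,
we are left with $\sin(x+y)/\pi(x+y)$ on $(\pi,X)^2$. Here $X$ is the largest
multiple of $\pi$ not exceeding $\omega\theta$. Round $x$ and $y$ in the
denominator down to multiples of $\pi$. By the same integral, this costs at most
$C\int_0^\infty\tau(\ee^{2\pi\tau}-1)^{-1}\dd\tau$. On each cell of length $\pi$,
sine and cosine are orthogonal with squared norm $\pi/2$. The singular values are
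therefore those of two copies of the rounded kernel $1/2\pi(x+y)$, in which we undo
the rounding. Let $F(L)$ be the sum of $g$ over the singular values of this kernel
on $(1,\ee^L)$. Its trace gives $|F(L)|\le CL\|g'\|_\infty$. Scale invariance and
the off-diagonal bound give $|F(L+L')-F(L)-F(L')|\le C\|g'\|_\infty$. So $F$ stays
within $C\|g'\|_\infty$ of a linear function, which proves (\ref{eq:lip}).

For $g=g_\lambda$, Eq.~(\ref{eq:FH}) identifies $c_g=\lambda^2/2\pi^2$. Dominated
convergence in (\ref{eq:KL}) then gives the entropy of the box. By
(\ref{eq:match}) and (\ref{eq:compare}), all of (\ref{eq:main}) holds with errors
that vanish uniformly as $d\to\infty$.

We now relate $d$ to the \emph{mean particle numbers}. By (\ref{eq:apriori}),
$\rho(s)$ is within $\mathcal O(d^{-\eta})$ of the upper left entry of the first
kernel in (\ref{eq:gram}) at $\tau=\tau'=d^{-\eta}$. Comparing with the box, and
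applying the result at an arbitrary point, we get
\eq{
\rho(x)=\frac{k(x)}{\pi}\left[1+\mathcal O(d(x)^{-c})\right]
\qquad\text{where }d(x)\ge C.
\label{eq:lda}}
The function $d(x)$ is log-concave on the allowed interval. At the midpoint $x_c$
one has $k(x_c)^2\ge\frac12\sup k^2$, so $d(x)\le\sqrt2\,d(x_c)$. Fix a large $R$.
If $d(x_c)<R$, counting the nodes of $\varphi_{N-1}$ gives $N\le CR$. Otherwise
$\{d(x)<R\}$ consists of two outer half-lines, each holding at most $9R$ particles
by (\ref{eq:apriori}). In both cases $d<R$ implies $\NN\le CR$. Thus $\NN\to\infty$
forces $d\to\infty$, and (ii) is proved.

Let $n_\pm$ be the integrals of $k/\pi$ over the two sides of the cut. By
(\ref{eq:concave}), $n_\pm\ge2d/3\pi$ and $\min n_\pm\le\sqrt2\,d/\pi$. Using
(\ref{eq:lda}) away from the two outer half-lines with $R=\sqrt d$, we obtain
\eq{
n=n_+\left[1+\mathcal O(d^{-c})\right],\qquad N-n=n_-\left[1+\mathcal O(d^{-c})\right].
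\label{eq:means}}
For $d\ge R$, with $R$ a large absolute constant, $\NN$ and $\Lambda$ are therefore
comparable, and (\ref{eq:finite}) follows from (\ref{eq:compare}) and
(\ref{eq:lip}). For $d<R$, either $N$ is bounded, or $A$ or its complement lies in
an outer half-line. For that half-line,
$\sum_j\sqrt{\nu_j}\le\sum_j(\sigma_j+\nu_j)\le C$ by (\ref{eq:apriori}),
(\ref{eq:compare}) and (\ref{eq:lip}). The ordered eigenvalues decrease when the
subsystem shrinks, so $\kappa_2$, $S$ and $\NN$ are all bounded. This proves (i).

The \emph{extremal problem} is now classical. With $k(s)=1$ and $\hat n_\pm=t_\pm/\pi$,
\eq{
\Lambda=4\Phi(\hat n_+,\hat n_-),\qquad
\Phi(a,b)=(a+b)\sin\frac{\pi a}{a+b},\qquad
\frac{\pi ab}{a+b}\le\Phi(a,b)\le\frac{4ab}{a+b}.
\label{eq:Phi}}
The function $\Phi$ is homogeneous and increases in each variable. By
(\ref{eq:means}), $\Lambda_{\rm box}=4\Phi(n_+,n_-)[1+o(1)]$. The first inequality
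in (\ref{eq:concave}) gives $t_\pm\le2|x_\pm-s|$ and $\pi n_\pm\ge\frac23|x_\pm-s|$.
Hence $\hat n_\pm\le3n_\pm$, which proves the upper bounds in (\ref{eq:extremal}).
A wedge cut at its tip has $\hat n_\pm=3n_\pm$, and its two slopes can be chosen to
give any ratio $n_+/n_-$. The symmetric wedge $V=|x|$ attains the constant $48$.

For the lower bounds we use the coordinate $u=\int_s^xk/\pi$. Since
$\dd k/\dd u=\pi k'/k$ is nonincreasing, $k$ lies below a tangent line $1-hu$.
Integrating $\dd u/k^2$ over the two sides gives
\eq{
\frac1{\hat n_+}\le\frac1{n_+}-h,\qquad\frac1{\hat n_-}\le\frac1{n_-}+h .
}
Adding these and using (\ref{eq:Phi}), we get $\Lambda\ge4\pi\NN[1+o(1)]$. A box
with $1\ll n\ll N$ attains this bound.

If $V$ is even, we may take $s\ge0$ and $h\ge0$. Let $n_0$ and $\hat n_0$ refer to
the stretch $(0,s)$, so that $n_-=n_++2n_0$ and $\hat n_-=\hat n_++2\hat n_0$. The
tangent line gives $\hat n_+\ge a=n_+/(1-hn_+)$ and $\hat n_0\ge b=n_0/(1+hn_0)$.
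It suffices to show that $\Phi(a,a+2b)$ increases with $h$, since it equals
$\Phi(n_+,n_-)$ at $h=0$. We have $\partial_ha=a^2$ and $\partial_hb=-b^2$. With
$\vartheta=\pi a/2(a+b)\in(0,\pi/2]$, the derivative is a positive multiple of
\eq{
\vartheta^2\left[\sin\vartheta+\left(\tfrac\pi2-\vartheta\right)\cos\vartheta\right]
-\left(\tfrac\pi2-\vartheta\right)^2\left[\sin\vartheta-\vartheta\cos\vartheta\right].
}
The first bracket is at least $1$ and the second is at most $\vartheta^3/3$. Since
$(\pi/2-\vartheta)^2\vartheta\le\pi^3/54<1$, the expression is positive. This
proves (iii).

As an example, the traps $V=|x|^p$ cut at the center have
$\Lambda=4N(1+2/p)[1+o(1)]$. Their entropy exceeds that of the box by
$\frac16\ln(1+2/p)+o(1)$, uniformly in $p\ge1$. The power laws thus sweep out the
whole range allowed for even convex traps.

The argument also covers the intervals $A=[-\ell,\ell]$ of Ref.~\cite{Eisler13} in
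an even convex trap. The operator $K_A$ splits into two parity sectors. Each is a
problem with a single cut at $s=\ell$ in the half trap $x>0$, with a Dirichlet or a
Neumann wall at the origin. The Neumann wall lies in the allowed region, so
(\ref{eq:wronski}) and (\ref{eq:dwell}) remain valid. The first bound in
(\ref{eq:apriori}) is inherited from the full trap. We give the equivalent box the
same wall. This reverses the sign of one amplitude $\tilde r$, sets
$\omega=\tilde N$, and may reverse the sign of the second term in
(\ref{eq:boxkernel}). It also changes one Jacobi exponent, which in (\ref{eq:FH})
affects only $\bar n$.

The large parameter is now $k(\ell)\min(\ell,x_+-\ell)$, and it again diverges
with $\NN$. For $\ell\ge x_+/2$ it equals $d(\ell)$, treated above. For
$\ell\le x_+/2$, Eq.~(\ref{eq:density}) gives $n\le C\ell k(\ell)$. Hence the
entropy and the cumulants of $[-\ell,\ell]$ are twice the right sides of
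(\ref{eq:main}), with the same uniformity and with
\eq{
\Lambda=\frac2\pi\,k(\ell)^2\,T\sin\frac{2\pi t_+}{T}.
}
For $\ell\ll x_+$ this becomes $4\ell k(0)$ and reproduces the bulk variance of
Ref.~\cite{Eisler13}. For larger $\ell$ it describes the departure from that curve.

Finally, we \emph{drop convexity} and prove (iv). We place each particle on its own
length scale. A hierarchy of scales also produces the volume law of inhomogeneous
hopping chains \cite{VRL10}; here only a monotone potential is available. We build
bounded even potentials $V_j\le0$ of compact support, nondecreasing on $x\ge0$.
Each has a bounded zero-energy solution $\psi$ with $j$ nodes, and hence exactly
$j$ bound states. The starting point is $V_0=0$, with $\psi=1$.

The zero-energy solution $\phi$ of the opposite parity grows linearly. It has
$j+1$ nodes, because $\phi/\psi$ maps each nodal interval of $\psi$ monotonically
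onto $\mathbb R$. Let $(-a,a)$ contain all these nodes and the support of $V_j$.
For large $L$ and $b$ near $\pi/2$, put
\eq{
V_{j+1}(x)=V_j(x)-(b/L)^2\,\mathbf 1_{|x|<L}.
}
Consider the energy $(q^2-b^2)/L^2$, with $1/2\le q\le b$. On $[-a,a]$ the solutions
of the two parities, and their derivatives, are within $\mathcal O(L^{-2})$ of
those of $\psi$ and $\phi$. On $(a,L)$ they are therefore proportional to
$\cos[qx/L+\mathcal O(1/L)]$ and $\sin[qx/L+\mathcal O(1/L)]$, where the constants
may depend on $V_j$.

Choose $b=\pi/2+\mathcal O(1/L)$ so that, for $q=b$, the second solution has zero
slope at $L$. It is then a bounded zero-energy solution with $j+1$ nodes, and the
induction continues. The first solution joins a decaying exponential when
$q\tan[q+\mathcal O(1/L)]=\sqrt{b^2-q^2}$, which happens near $q=0.93$. This is the
new bound state. After normalization it is uniformly $\mathcal O(L^{-1/2})$, while
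the $j$ old bound states converge as $L\to\infty$. Its overlaps with them on
$(0,\infty)$ thus tend to zero.

After $N$ steps we add $\epsilon x^2$, which changes the bound states arbitrarily
little for small $\epsilon$. The matrix $\int_0^\infty\varphi_i\varphi_j$, whose
eigenvalues are the $\nu_j$, has diagonal $1/2$ by symmetry and arbitrarily small
entries elsewhere. So $N_A$ is nearly binomial and $S$ is close to $N\ln2$.

For the other extreme, take $V=-\mathbf 1_{|x|<1}$ between walls at $\pm L$. Both
zero-energy solutions now grow linearly. For large $L$ there is one localized
level, followed by pairs of even and odd levels. On $(1,L)$, both members of the
$m$th pair are proportional to $\sin[m\pi x/L+\mathcal O(1/L)]$. As $L\to\infty$,
each filled pair contributes the eigenvalues $0$ and $1$. The one or two remaining
levels contribute $1/2$ each, so $S$ tends to $\ln2$ or $2\ln2$. We replace the
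walls by high finite steps and add $\epsilon x^2$, which changes $S$ arbitrarily
little. The straight path between the two examples consists of even monotone traps
with simple levels. The entropy is continuous along it, and (iv) follows.

In conclusion, convexity fixes the variance and the entropy of a half-line in terms
of the mean particle numbers, up to an absolute constant and for every $N$. With
many particles on both sides, the remaining dependence on the trap is through the
single number $\Lambda$, whose extreme values come from boxes and wedges.
Monotonicity alone gives no such control.

Several questions remain open. We have shown that the box and the wedge are extremal
only up to $o(1)$, and we do not know whether they are exactly extremal at each
$N$ for the central cut of an even convex trap. Intervals that are not centered
have different Fermi momenta at their two ends, so the comparison with a single box
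does not apply to them. It would also be interesting to know whether convexity
constrains an interacting gas as strongly.

\begin{thebibliography}{99}
\bibitem{Mukherjee17} B. Mukherjee \emph{et al.}, Phys. Rev. Lett. \textbf{118}, 123401 (2017).
\bibitem{KL09} I. Klich and L. Levitov, Phys. Rev. Lett. \textbf{102}, 100502 (2009).
\bibitem{Eisler13} V. Eisler, Phys. Rev. Lett. \textbf{111}, 080402 (2013), arXiv:1304.1413.
\bibitem{DL21} A. Deleporte and G. Lambert, arXiv:2109.02121.
\bibitem{DSVC17} J. Dubail, J.-M. St\'ephan, J. Viti, and P. Calabrese,
SciPost Phys. \textbf{2}, 002 (2017).
\bibitem{SLMS21} N. R. Smith, P. Le Doussal, S. N. Majumdar, and G. Schehr,
Phys. Rev. E \textbf{103}, L030105 (2021), arXiv:2008.01045.
\bibitem{DL24} A. Deleporte and G. Lambert, arXiv:2405.07796.
\bibitem{MZ26} P. Ma and D. Zheng, arXiv:2610.29076.
\bibitem{CMV11} P. Calabrese, M. Mintchev, and E. Vicari, J. Stat. Mech. (2011) P09028.
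\bibitem{DIK11} P. Deift, A. Its, and I. Krasovsky, Ann. Math. \textbf{174}, 1243 (2011).
\bibitem{CG21} C. Charlier and R. Gharakhloo, Adv. Math. \textbf{383}, 107672 (2021).
\bibitem{LLMS18} B. Lacroix-A-Chez-Toine, P. Le Doussal, S. N. Majumdar, and G. Schehr,
J. Stat. Mech. (2018) 123103, arXiv:1806.07481.
\bibitem{JK04} B.-Q. Jin and V. E. Korepin, J. Stat. Phys. \textbf{116}, 79 (2004).
\bibitem{Teschl} G. Teschl, \emph{Mathematical Methods in Quantum Mechanics}, 2nd ed.
(AMS, Providence, 2014), Chap. 9.
\bibitem{Pushnitski08} A. Pushnitski, Bull. London Math. Soc. \textbf{40}, 227 (2008).
\bibitem{PS70} R. T. Powers and E. St{\o}rmer, Commun. Math. Phys. \textbf{16}, 1 (1970).
\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis} (Springer, New York, 1997).
\bibitem{LW80} H. J. Landau and H. Widom, J. Math. Anal. Appl. \textbf{77}, 469 (1980).
\bibitem{VRL10} G. Vitagliano, A. Riera, and J. I. Latorre, New J. Phys. \textbf{12}, 113049 (2010).
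\end{thebibliography}

\end{document}
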